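# How Small Can a Consistent Nearest Neighbor Domain Description Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Prototype-based Domain Description rule (PDD) replaces the $k$-th nearest neighbor one-class classifier with a condensed model that assigns the same labels to the $n$ training objects. This work determines how small any model with this property can be in the worst case, when the distance threshold is fixed and $k$ ranges over an interval $(K,2K]$. It is shown that it suffices to attach a weight, rather than a radius, to each prototype. On average over $k$, the resulting rule reproduces all training labels with $O(n/K^{1/3})$ prototypes in any metric space, and with $O(n/K^{d/(3d-2)})$ prototypes in Euclidean space of fixed dimension $d\ge2$. PDD may instead need $n/3$ prototypes for every $k$ in the interval, even in the plane. For $K$ large and $n\ge4K$, both bounds are optimal up to a constant factor among weighted rules, and up to a factor $O(\log K)$ among all sample compression schemes, even if the scheme may choose $k$. The first lower bound uses a dimension growing with $K$. The trade-off between model size and number of altered labels is also bounded from both sides. Finally, it is shown that for a single prescribed $k\ge2$, with $n\ge2k$, some data sets require $\Omega(n)$ bits.

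**Index Terms**—One-class classification, nearest neighbor classification, data set condensation, sample compression, lower bounds.

## 1 Introduction

A one-class classifier learns, from examples of normal behavior alone, which objects to accept. One of the simplest accepts an object if at least $k$ training objects lie within distance $\theta$ of it. This is the Nearest Neighbor Domain Description rule (NNDD) under the infinity Minkowski metric [2], and the training objects it rejects are the distance-based outliers of [3]. Since the rule stores the whole training set, its condensed variant CNNDD [2] looks for a subset on which the same rule yields the same training labels.

The PDD classifier of Angiulli [1] takes a further step, in that it changes the rule itself. Each stored object, or prototype, carries one number, its $k$-th nearest neighbor distance, and the decision is made from these numbers. Theorem 2.6 of [1] guarantees that the training labels are unchanged, and the experiments of [1] show a marked saving over CNNDD. The saving is motivated there through sample compression [4]. The guarantee given for the condensation algorithm, however, is only relative to the smallest PDD model. This leaves a question open: once the rule may be changed, how small can a model reproducing the training labels be?

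Several lines of work bear on the question. Condensation of the two-class nearest neighbor rule is studied in [5], and in [6] with weights that rescale distances. The structure of [7] uses space close to $n/k$, for fixed dimension and accuracy, but it approximates the $k$-th nearest neighbor distance and so may alter labels. The closest tools are the $\varepsilon$-approximations of discrepancy theory [8], [9] and the related sparsifications of votes and convex combinations [10], [11]. These approximate *all* neighbor counts at once. For $k$ varying in a range proportional to $n$, storing the $\varepsilon$-approximation of [8] together with the objects it misclassifies gives average size $O(n^{2d/(3d+1)})$ in $\mathbb R^d$. In a general metric space, a random sample with such a list of exceptions gives $O(n^{2/3})$.

In this work the question is answered for $k\in(K,2K]$. Put $\alpha=d/(3d-2)$ in Euclidean space of fixed dimension $d\ge2$, and $\alpha=1/3$ when the metric space is unrestricted. The contributions are the following:

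- The Weighted Domain Description rule (WDD) is defined, which also stores one number per prototype. For every data set and every $\theta$, it reproduces all training labels with $O(n/K^\alpha)$ prototypes on average over $k$, with no list of exceptions. For $K$ proportional to $n$ this is $O(n^{(2d-2)/(3d-2)})$, that is $O(\sqrt n)$ in the plane. PDD and CNNDD may need $n/3$ prototypes for all these values of $k$;
- A matching lower bound is proved for $K$ large and $n\ge4K$. Some data sets require $\Omega(n/K^\alpha)$ weighted prototypes for every $k$ in the range. Moreover, any classifier representation requires $\Omega(n/K^\alpha)$ bits in the worst case. Hence no compression scheme improves on WDD by more than a factor $O(\log K)$;
- If an average fraction $\varepsilon$ of the labels may change, $O((n/K)\varepsilon^{1-1/\alpha})$ prototypes suffice on average. A lower bound of the same order in bits, up to an additive $\log_2K$, holds for $\varepsilon$ between $K^{-\alpha}$ and a small constant;
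- Some freedom in $k$ is shown to be necessary: for a prescribed $k\ge2$ and $n\ge2k$, planar data sets may require $n/4$ bits.

The paper proceeds as follows. Section 2 defines the rule, states the main result, and relates the rule to PDD. Section 3 proves the lower bounds. Section 4 presents the condensation algorithm and its analysis. Section 5 treats models that may alter some labels, and Section 6 concludes.

## 2 The Weighted Domain Description

Throughout, $D$ is a set of $n$ objects of a metric space with distance $\mathrm{dist}$, and $\theta>0$ is fixed. For an object $y$, let
$$B(y)=\{x\in D:\mathrm{dist}(x,y)\le\theta\},\qquad \mu(y)=|B(y)|.$$
The value $\mathrm{NNDD}_k(y)$ is $+1$ if $\mu(y)\ge k$, and $-1$ otherwise. As in [1], a training object counts as its own first neighbor. A classifier is *consistent* for $D$ and $k$ if it agrees with $\mathrm{NNDD}_k$ on all of $D$.

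Given a positive integer $K$, let $I=\{K+1,\dots,2K\}$, and let $\mathrm{avg}_k$ denote the average over $k\in I$. Two settings are treated together.

| Setting | $\gamma$ | $\alpha=1/(1+\gamma)$ |
|---|---|---|
| Euclidean $\mathbb R^d$, $d\ge2$ fixed | $2-2/d$ | $d/(3d-2)$ |
| Unrestricted | $2$ | $1/3$ |

In the unrestricted setting, the upper bounds hold in every metric space, and the lower bounds hold in a Euclidean space of dimension at most $K$. The positive constants $c,C,K_0,\varepsilon_0$, and those hidden in asymptotic notation, depend only on $d$. They are absolute in the unrestricted setting. The values of $c$ and $C$ may change from line to line.

### 2.1 Weighted consistent subset

*Definition 2.1:* A *weighted prototype set* is a finite set $S$ of objects with real weights $w_x$, $x\in S$, and a real *quota* $T$. The associated *Weighted Domain Description rule* is
$$\mathrm{WDD}(y)=\begin{cases}+1,&\displaystyle\sum_{x\in S:\ \mathrm{dist}(x,y)\le\theta}w_x\ge T,\\ -1,&\text{otherwise.}\end{cases}$$

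*Definition 2.2:* A weighted prototype set with $S\subseteq D$ whose rule is consistent for $D$ and $k$ is a *weighted consistent subset*. The minimum size of such a subset is denoted by $\omega_k(D)$.

The main result can now be stated.

*Theorem 2.3:* In both settings, for $K\ge K_0$ and $n\ge4K$,
$$c\,\frac n{K^\alpha}\ \le\ \max_{|D|=n}\ \min_{k\in I}\ \omega_k(D)\ \le\ \max_{|D|=n}\ \mathrm{avg}_k\ \omega_k(D)\ \le\ C\,\frac n{K^\alpha}.$$

The first inequality is part of Theorem 3.4, which also covers arbitrary classifiers. The last is Theorem 4.3, which uses only positive integer weights of $O(\log K)$ bits.

### 2.2 Relationship with the PDD and CNNDD rules

Let $r_k(x)$ be the distance from $x$ to its $k$-th nearest neighbor in $D$. The PDD rule with prototypes $S\subseteq D$ accepts $y$ if $\mathrm{dist}(x,y)+r_k(x)\le\theta$ for some $x\in S$ [1]. The CNNDD rule is the special case of WDD with unit weights and quota $k$. Neither admits a bound like that of Theorem 2.3.

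*Proposition 2.4:* For every $K$ there is a planar data set of $n=3K$ objects on which, for every $k\in I$, all consistent PDD and CNNDD models have at least $n/3$ prototypes.

*Proof.* By scaling, let $\theta=1$. Fix distinct angles $\varphi_1,\dots,\varphi_K\in[0,1/10]$, and for small $\delta>0$ let $y_i=(1-\delta)(\cos\varphi_i,\sin\varphi_i)$. Add two clusters of $K$ points each, lying within distance $\delta/10$ of $(0,\delta)$ and of $(0,-\delta)$ respectively.

For a cluster point $x$, the distance $\mathrm{dist}(x,y_i)$ differs from $1-\delta$ by at most $\delta/5+O(\delta^2)$. It therefore lies in $[1-3\delta/2,\,1]$, and every $y_i$ is accepted by $\mathrm{NNDD}_k$. A consistent CNNDD model thus has at least $k>K$ objects.

Since $k>K$, it holds that $r_k(x)\ge9\delta/5$ for cluster points, and $r_k(y_j)\ge1-3\delta/2$. Hence $\mathrm{dist}(x,y_i)+r_k(x)>1$. For $\delta$ small, also $\mathrm{dist}(y_j,y_i)+r_k(y_j)>1$ whenever $j\ne i$. So PDD accepts $y_i$ only if $y_i$ is a prototype. □

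A simpler obstruction arises when distances concentrate. If $k\ge2$ and $\theta$ is less than twice the smallest distance in $D$, no PDD prototype accepts another training object. Every accepted object must then be stored.

## 3 Lower Bound Analysis

This section builds data sets whose labels encode arbitrary bit strings. The bits are written into a function of $d-1$ coordinates. The last coordinate adds a ramp to the count $\mu$, so that the same bits can be read for every $k\in I$.

### 3.1 Votes of halfspaces

The first lemma allows halfspaces to be used in place of balls.

*Lemma 3.1:* Let $Y$ be a finite subset of a Euclidean space, and $\mathcal H$ a finite family of open halfspaces whose boundaries avoid $Y$. After a common rescaling, $Y$ has diameter at most $\theta$, and each $H\in\mathcal H$ has a nonempty open set of points $x$ such that $\{y\in Y:\mathrm{dist}(x,y)\le\theta\}=Y\cap H$.

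*Proof.* Write $H=\{y:\langle u,y\rangle>t\}$ with $\|u\|=1$, and put $x=(\rho+t)u$. Then
$$\|y-x\|^2-\rho^2=\|y-tu\|^2-2\rho(\langle u,y\rangle-t).$$
For $\rho$ large, this is negative on $Y\cap H$ and positive on $Y\setminus H$, for all $H$ at once. The strict inequalities persist near $x$. Rescale by $\theta/\rho$. □

Such a point $x$ is called a *site of type $H$*. Any number of distinct sites of each type can be chosen outside $Y$.

The next lemma shatters $m$ points with a margin, using only $O(m)$ halfspaces. The order of the margin is familiar from the halfspace discrepancy bound of Alexander [13] and from entropy bounds for convex hulls of halfspaces [14], [15]. The small number of halfspaces comes from the following case of the theorem of Batson, Spielman and Srivastava [17]. If finitely many vectors $a_j\in\mathbb R^m$ satisfy $\sum_ja_ja_j^\top=\Sigma\succ0$, then there are $\lambda_j\ge0$, at most $4m$ of them nonzero, with $\Sigma\preceq\sum_j\lambda_ja_ja_j^\top\preceq9\Sigma$.

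*Lemma 3.2:* There is a constant $c_0\in(0,1/2]$ with the following property. Let $m\ge1$. Let $p=d-1$, or $p=m$ in the unrestricted setting. There are points $z_1,\dots,z_m\in\mathbb R^p$ and a family $\mathcal H$ of at most $8m$ open halfspaces, with no $z_i$ on a boundary, such that every $\xi\in\{-1,+1\}^m$ has a probability vector $\pi$ on $\mathcal H$ with
$$\xi_i\Big(\sum_{H\ni z_i}\pi_H-\frac12\Big)\ge c_0\,m^{-1/\gamma}\qquad(1\le i\le m).$$

*Proof.* Associate with a halfspace $H$ the vector $a\in\{-1,+1\}^m$ having $a_i=+1$ exactly when $z_i\in H$. First, points and a random halfspace are found such that
$$Q(v):=\mathbb E\langle a,v\rangle^2\ge\kappa\|v\|_2^2\quad\text{for all }v\in\mathbb R^m,\qquad \kappa=c\,m^{1-2/\gamma}.\tag{1}$$

In the unrestricted setting, let the $z_i$ be the standard basis vectors. Every sign vector is realized by a halfspace, and a uniformly random one gives $Q(v)=\|v\|_2^2$.

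For fixed $d$, note that $1-2/\gamma=-1/p$. Let $q=\lceil m^{1/p}\rceil$ and $\rho=q\sqrt p$, and take distinct $z_i\in\{0,\dots,q-1\}^p$. Let $H=\{z:\langle u,z\rangle>t\}$, with $u$ uniform on the unit sphere and $t$ independent and uniform in $[-2\rho,2\rho]$.

Suppose first that $\sum_iv_i=0$, and put $\hat v(\zeta)=\sum_iv_ie^{-\mathrm i\langle\zeta,z_i\rangle}$. The function $t\mapsto\sum_iv_i\,\mathrm{sign}(\langle u,z_i\rangle-t)$ vanishes for $|t|>\rho$. Its Fourier transform at $s$ has modulus $2|\hat v(su)|/|s|$. Plancherel's identity and polar coordinates give
$$Q(v)=\frac c\rho\int_{\mathbb R^p}\frac{|\hat v(\zeta)|^2}{\|\zeta\|^{p+1}}\,\mathrm d\zeta\ \ge\ \frac cq\int_{[-\pi,\pi]^p}|\hat v(\zeta)|^2\,\mathrm d\zeta\ \ge\ \frac cq\|v\|_2^2,$$
where the last step is Parseval's identity.

For general $v$, let $\Lambda=\sum_iv_i$ and $v'=v-(\Lambda,0,\dots,0)$. With probability $1/2$ it holds that $|t|>\rho$, and then $\langle a,v\rangle=\pm\Lambda$. Hence $\Lambda^2\le2Q(v)$, and $Q(v')\le2Q(v)+2\Lambda^2\le6Q(v)$. It follows that $\|v\|_2^2\le2\|v'\|_2^2+2\Lambda^2\le Cq\,Q(v)$, which proves (1).

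Now apply [17] to $\Sigma=\mathbb E\,aa^\top$. This gives at most $4m$ of the sign vectors, with coefficients $\lambda_a\ge0$, such that $\Sigma\preceq\sum_a\lambda_aaa^\top\preceq9\Sigma$. Taking traces shows that $\sum_a\lambda_a\le9$. Let $\mathcal H$ consist of one halfspace for each of these vectors, together with the opposite halfspaces. By (1), for every $v$,
$$\max_{a\in\mathcal H}\langle a,v\rangle\ge\tfrac13\sqrt\kappa\,\|v\|_2\ge\tfrac13\sqrt{\kappa/m}\,\|v\|_1.$$

Use this with $v_i=\xi_i\beta_i$, where $\beta$ is any probability vector. By the minimax theorem, some probability vector $\pi$ on $\mathcal H$ satisfies $\xi_i\sum_a\pi_aa_i\ge\frac13\sqrt{\kappa/m}$ for all $i$. The claim follows, since $\sum_a\pi_aa_i=2\sum_{H\ni z_i}\pi_H-1$ and $\sqrt{\kappa/m}=c\,m^{-1/\gamma}$. □

### 3.2 The hard data sets

Reading a function of $d-1$ variables as a decision boundary is a standard device, used in [16] to obtain learning rates with exponents of a similar form. Here the boundary must be produced by the neighbor counts of $n$ points, for all $k\in I$ simultaneously.

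*Lemma 3.3:* Let $n\ge4K$, and let $m$ be an integer with $1\le m\le(c_0K/128)^{1-\alpha}$. Put
$$G=\Big\lfloor\frac n{4K}\Big\rfloor,\qquad M=Gm,\qquad \Gamma=\frac{c_0K}{8}\,m^{-1/\gamma},\qquad R=\Big\lceil\frac\Gamma{16m}\Big\rceil.$$
There are a set $\mathcal U$ of at most $3nK$ points and data sets $D_\xi\subseteq\mathcal U$ of $n$ points each, indexed by $\xi\in\{-1,+1\}^M$, with the following property. For each $k\in I$ there are $R$ pairwise disjoint $M$-tuples of points, common to all the $D_\xi$, each of which is labeled $\xi$ by $\mathrm{NNDD}_k$ on $D_\xi$.

*Proof.* The bound on $m$ is equivalent to $16m\le\Gamma$. Moreover $\Gamma\le K/16$, so $m\le K/256$.

First one *block*, encoding $\xi\in\{-1,+1\}^m$, is described. Take $z_i$, $\mathcal H$ and $\pi$ from Lemma 3.2, and let $L=\lceil K/(8m)\rceil$. Then $mL\le K/4$ and $2K\le16mL\le3K$. Through Lemma 3.1, place the following points in $\mathbb R^{p+1}$:

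1. the *probes* $(z_i,\ell)$, for $1\le i\le m$ and $1\le\ell\le L$, where $\ell$ is called the *layer*;
2. $16m$ *ramp sites* of type $\mathbb R^p\times(\ell-\frac12,\infty)$, for each $1\le\ell\le L$;
3. $\lfloor K\pi_H/4\rfloor$ *data sites* of type $H\times\mathbb R$, for each $H\in\mathcal H$, taken from a fixed pool of $\lfloor K/4\rfloor$ sites of that type.

The block has at most $4K$ points, and only its data sites depend on $\xi$. Let $v_i$ be the number of data sites within distance $\theta$ of $(z_i,\ell)$. It does not depend on $\ell$. Rounding changes it by at most $8m$, so Lemma 3.2 gives
$$\xi_i(v_i-K/8)\ge2\Gamma-8m\ge\Gamma.$$
Counting probes, ramp sites and data sites yields
$$\mu((z_i,\ell))=b_\ell+(v_i-K/8),\qquad b_\ell=mL+K/8+16m\ell.$$

For $k\in I$ it holds that $b_1<k-\Gamma$ and $b_L>k+\Gamma$. The $b_\ell$ increase in steps of $16m\le\Gamma$, so at least $R$ layers satisfy $|b_\ell-k|<\Gamma$. On such a layer, the count exceeds $k$ if $\xi_i=+1$ and is less than $k$ if $\xi_i=-1$.

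Now take $G$ mutually distant translates of the block, each encoding its own $m$ bits. Complete the set to $n$ points from a fixed list of $n$ distant isolated points. Each tuple consists of the same layer in all blocks. The points that may be used number at most $G(4K+2mK)+n\le3nK$. □

### 3.3 Lower bounds for consistent models

Three standard facts are needed:

- a class of VC dimension at most $v$ induces at most $\sum_{i\le v}\binom Mi$ labelings on $M$ points [21];
- the sets $\{f\ge0\}$, with $f$ in a vector space of functions of dimension $v$, have VC dimension at most $v$ [22];
- the binomial estimates
$$\sum_{i\le M/4}\binom Mi\le2^Me^{-M/8},\qquad\sum_{i\le t}\binom Ni\le\Big(\frac{eN}t\Big)^t\quad(0<t\le N).\tag{2}$$

A *sample compression scheme* is any fixed rule that builds a classifier from an unordered subset of the data set and a string of bits.

*Theorem 3.4:* Let $K\ge K_0$ and $n\ge4K$. There is a family of data sets of $n$ points for which the following hold.

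1. On one of them, $\omega_k(D)\ge c\,n/K^\alpha$ for every $k\in I$.
2. Suppose that a class $\mathcal F$ of classifiers contains, for each of them, a member consistent for at least one $k\in I$. Then the VC dimension of $\mathcal F$, and hence $\log_2|\mathcal F|$, is at least $c\,n/K^\alpha$.
3. Suppose that a sample compression scheme with at most $t$ objects and $b$ bits yields, for each of them, a classifier consistent for at least one $k\in I$. Then $t\log_2K+b\ge c\,n/K^\alpha$.

*Proof.* Use Lemma 3.3 with $m=\lfloor(c_0K/128)^{1-\alpha}\rfloor$. For $K_0$ large, $M\ge c\,n/K^\alpha$, $m\ge5$ and $M>16\ln K$. For each $k$, fix one of the tuples of the lemma and call it $Y_k$. A classifier consistent for $D_\xi$ and $k$ labels $Y_k$ by $\xi$.

(Point 1) Consider the WDD rules having at most $M/200$ prototypes from $\mathcal U$. Within one block, a probe or a ramp site contributes the same amount to the votes at all points of $Y_k$. A data site contributes a multiple of the indicator of its type, restricted to its block. The isolated points contribute nothing.

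There are at most $8M$ pairs formed by a block and a type of data site. By (2), the set of pairs in use can be chosen in at most $(1600e)^{M/200}\le e^{M/16}$ ways. Once it is chosen, the vote minus the quota, restricted to $Y_k$, lies in a vector space of dimension at most $G+M/200\le M/4$.

These rules therefore induce at most $2^Me^{-M/16}$ labelings of $Y_k$. Since $Ke^{-M/16}<1$, some $\xi$ is obtained for no $k\in I$.

(Point 2) If the VC dimension of $\mathcal F$ were at most $M/4$, the $K$ tuples would receive in total at most $K2^Me^{-M/8}<2^M$ labelings from $\mathcal F$. Some $D_\xi$ would then have no consistent member.

(Point 3) Assume $t\le n$, and let $t'=\max\{t,n/K\}$. By (2), on subsets of $\mathcal U$ the scheme produces at most $(3eK^2)^{t'}2^{b+1}$ classifiers. By Point 2,
$$(t+n/K)\log_2(3eK^2)+b+1\ge c\,n/K^\alpha.$$
Since $\alpha\le1/2$, the terms not involving $t$ or $b$ are at most half of the right side when $K_0$ is large. □

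### 3.4 A single value of k

The next proposition explains why the upper bounds are averaged over $k$.

*Proposition 3.5:* Let $k\ge2$ and $n\ge2k$. A class containing a classifier consistent for this $k$ for every planar data set of $n$ points has VC dimension at least $n/4$.

*Proof.* Take $k-1$ probes on a circle and, for each of them, a halfplane containing only that probe. Apply Lemma 3.1, and include zero or one site of each type. The count of a probe is $k$ if its site is present and $k-1$ otherwise.

Take $\lfloor n/(2k-2)\rfloor$ distant copies and pad with isolated points. This gives at least $n/4$ fixed probes, which receive all possible labelings. □

## 4 The CWDD Algorithm

Figure 1 reports the condensation algorithm, called CWDD. It relies on the *gap*
$$g_k(y)=\big|\mu(y)-k+\tfrac12\big|\ge\tfrac12.$$
The label of $y$ is preserved as long as its count changes by less than its gap.

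A few *critical* objects, which have small gaps, will have their counts preserved exactly. Every other object $y$ receives an *anchor*, that is a set $A_k(y)\subseteq D$ approximating $B(y)$. The total weight of each anchor is also preserved, so that errors arise only from the symmetric difference $B(y)\triangle A_k(y)$.

> **Algorithm CWDD**
>
> 1) compute $B(y)$ and $g_k(y)$ for all $y\in D$
> 2) select the critical objects and the anchors (Lemma 4.1, with $\varepsilon=K^{-\alpha}$)
> 3) starting from unit weights, repeatedly set a constant fraction of the nonzero weights to zero and adjust the others (Lemma 4.2), until at most $m_k$ remain, where $m_k$ is given by (4)
> 4) multiply the weights by $10K$, round them down, and cap them at $T=10Kk-5K$
> 5) return the objects of positive weight, their weights, and the quota $T$
>
> Fig. 1. The CWDD algorithm.

As $k$ varies, each positive half-integer occurs at most twice as a value of $g_k(y)$. Hence, for every $t>0$,
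$$|\{k:g_k(y)<t\}|\le4t,\qquad\sum_{k:\ g_k(y)\ge t}g_k(y)^{-2}\le\frac6t.\tag{3}$$

### 4.1 Selection of the anchors

Anchors are drawn from nets at several scales, as in the discrepancy bound of [8]. The saving over [8] is due to the fact that, for a typical $k$, only a small part of each fine net is needed.

The packing lemma of Haussler [18] is used in the form given in [19, Lemma 5.14]. Suppose that a family of subsets of an $N$-element set has $O(t^d)$ traces on each $t$-element subset, with $d>1$. If its members pairwise differ in more than $\delta$ elements, where $0<\delta\le N$, then it has $O((N/\delta)^d)$ members. Balls of radius $\theta$ in $\mathbb R^d$ satisfy the trace condition, because their traces on $t$ points are determined by the signs of $t$ quadratic polynomials in the center [20].

*Lemma 4.1:* Let $0<\varepsilon\le1$. For each $k\in I$ one can choose a set $Z_k\subseteq D$ of critical objects and anchors $A_k(y)$, for $y\in D\setminus Z_k$, as follows. If $s_k$ is the number of distinct nonempty anchors and
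$$\sigma_k^2=\sum_{y\in D\setminus Z_k}\frac{|B(y)\triangle A_k(y)|}{g_k(y)^2},$$
then
$$\mathrm{avg}_k|Z_k|\le C\varepsilon n,\qquad\mathrm{avg}_k\,s_k\le C\frac nK\varepsilon^{-\gamma},\qquad\mathrm{avg}_k\,\sigma_k^2\le C\frac nK\varepsilon^{1-\gamma}.$$

*Proof.* Objects with $\mu(y)>4K$ are never critical and receive the empty anchor. For them $g_k(y)\ge\mu(y)/2$, so each contributes at most $1/K$ to $\sigma_k^2$. This is within the bound, since $\gamma\ge1$. The remaining objects are called *light*.

(Unrestricted setting) Declare a light object critical if $g_k(y)<\varepsilon K$, and otherwise give it the empty anchor. By (3), it is critical for at most $4\varepsilon K$ values of $k$. Its contributions to the $\sigma_k^2$ sum to at most $24/\varepsilon$. Dividing by $K$ and summing over the objects gives the claim.

(Fixed dimension) Partition $\mathbb R^d$ into a grid of cubes of diameter $\theta$. Consider a cube containing a nonempty set $Y$ of light objects. Then $|Y|\le4K$, because $Y\subseteq B(y)$ for each $y\in Y$. Let $N$ be the size of $\bigcup_{y\in Y}B(y)$. Each object lies within distance $\theta$ of at most $C$ cubes, so the values of $N$ sum to at most $Cn$ over all cubes. For the cube at hand, put
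$$\Delta=\varepsilon N,\qquad h=\varepsilon^{2/d}N.$$

For $j\ge0$ with $4^jh\le N$, let $\mathcal N_j$ be a maximal subfamily of $\{B(y):y\in Y\}$ whose members pairwise differ in more than $4^jh$ elements. For larger $j$, let $\mathcal N_j=\{\emptyset\}$. In both cases every $B(y)$, $y\in Y$, differs from some member of $\mathcal N_j$ in at most $4^jh$ elements. By the packing lemma, $\mathcal N_j$ has at most $C(N/(4^jh))^d$ nonempty members.

Declare $y\in Y$ critical if $g_k(y)<\Delta$. Otherwise, let $j\ge0$ be least such that $g_k(y)<8^jh$, and choose $A_k(y)\in\mathcal N_j$ with $|B(y)\triangle A_k(y)|\le4^jh$.

By (3), the cube contributes at most $4K\cdot4\Delta/K=16\varepsilon N$ to $\mathrm{avg}_k|Z_k|$.

If $A$ is chosen from $\mathcal N_j$ for some $k$, then
$$\big||A|-k+\tfrac12\big|<8^jh+4^jh\le2\cdot8^jh.$$
As in (3), this holds for at most $8\cdot8^jh$ values of $k$. Since $d\ge2$, the cube contributes to $\mathrm{avg}_k\,s_k$ at most
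$$\frac CK\sum_{j\ge0}\Big(\frac N{4^jh}\Big)^d8^jh=C\,\frac NK\Big(\frac Nh\Big)^{d-1}\sum_{j\ge0}\Big(\frac8{4^d}\Big)^j\le C\,\frac NK\,\varepsilon^{-\gamma}.$$

Finally, by (3), the contributions of one $y\in Y$ to the $\sigma_k^2$ sum to at most
$$\frac{6h}\Delta+\sum_{j\ge1}\frac{6\cdot4^jh}{8^{j-1}h}=6\varepsilon^{1-\gamma}+48\le54\,\varepsilon^{1-\gamma}.$$
Summing the first two estimates over cubes, and the third over objects, completes the proof. □

### 4.2 Reduction of the weights

The reduction is an instance of iterated partial coloring, as in [10], [11]. The removal of large eigenvectors follows [12]. A direct proof of the form needed here is given. Below, $\mathbf 1$ is the all-ones vector and $\|\cdot\|_F$ is the Frobenius norm.

*Lemma 4.2:* Let $U=U_0+E$ be a real matrix with $n$ columns, where $\mathrm{rank}\,U_0\le s$ and $\|E\|_F=\sigma$. For every integer $m\ge16(s+2)$ there is a vector $w\ge0$ with at most $m$ nonzero entries such that
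$$\|U(w-\mathbf 1)\|_2\le64\,\sigma\sqrt{n/m},\qquad\|U(w-\mathbf 1)\|_\infty\le128\,\sigma\sqrt n/m.$$

*Proof.* Let $E_x$ be the column of $E$ with index $x$. Starting from $w=\mathbf 1$, a vector $w\ge0$ is maintained that satisfies
$$U_0w=U_0\mathbf 1,\qquad\sum_xw_x=n,\qquad\sum_xw_x\|E_x\|_2^2=\sigma^2.$$

Suppose that $w$ has $t>m$ nonzero entries. Let $J$ index the $\lceil t/2\rceil$ smallest of them, each of which is at most $2n/t$. Let $E'$ be the matrix with columns $w_xE_x$, $x\in J$. Then $\|E'\|_F^2\le2n\sigma^2/t$, so at most $t/8$ eigenvalues of $E'^\top E'$ exceed $16n\sigma^2/t^2$.

Let $V$ be the space of vectors $u\in\mathbb R^J$ that are orthogonal to the corresponding eigenvectors and for which the update $w_x\leftarrow w_x(1+u_x)$, $x\in J$, preserves the three equations above. Since $s+2\le t/16$,
$$\dim V\ge\frac t2-\frac t8-\frac t{16}=\frac{5t}{16}.$$
Every $u\in V$ with $\|u\|_\infty\le1$ satisfies $\|E'u\|_2^2\le16n\sigma^2/t$.

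Put $\tau=16\sigma\sqrt n/t$, and take a vertex $u$ of the symmetric polytope
$$\{u\in V:\ \|u\|_\infty\le1,\ \|E'u\|_\infty\le\tau\}.$$
If $\sigma=0$, the last constraint is omitted. At a vertex, at least $\dim V$ constraints are tight. By the bound on $\|E'u\|_2^2$, at most $t/16$ entries of $E'u$ have absolute value $\tau$. Hence at least $t/4$ entries of $u$ equal $\pm1$. Replacing $u$ by $-u$ if necessary, at least $t/8$ entries equal $-1$.

The update thus keeps $w$ nonnegative and leaves at most $7t/8$ nonzero entries. It changes $Uw$ by $E'u$, whose two norms are at most $4\sigma\sqrt{n/t}$ and $16\sigma\sqrt n/t$.

Repeat until $t\le m$. Read backwards, the values of $t$ at which steps are taken exceed $m$ and grow by factors of at least $8/7$. Therefore $\sum t^{-1/2}\le16/\sqrt m$ and $\sum t^{-1}\le8/m$, and the triangle inequality gives both bounds. □

### 4.3 Size of the subset

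*Theorem 4.3:* Let $n\ge K$. In both settings, for every data set $D$ of $n$ objects and every $k\in I$, the CWDD algorithm returns a weighted consistent subset. Its weights and quota are positive integers at most $20K^2$. Its size, averaged over $k\in I$, is at most $Cn/K^\alpha$.

*Proof.* Apply Lemma 4.1 with $\varepsilon=K^{-\alpha}$. Fix $k$, and let $U$ be the $D\times D$ matrix whose row $y$ is the indicator of $B(y)$ divided by $g_k(y)$. Define $U_0$ in the same way, but with $A_k(y)$ in place of $B(y)$ when $y\notin Z_k$. Then
$$\mathrm{rank}\,U_0\le s_k+|Z_k|,\qquad\|U-U_0\|_F=\sigma_k.$$
Apply Lemma 4.2 with
$$m_k=16(s_k+|Z_k|+2)+\lceil512\,\sigma_k\sqrt n\,\rceil.\tag{4}$$
For every $y\in D$, the resulting weights satisfy
$$\Big|\sum_{x\in B(y)}w_x-\mu(y)\Big|<\frac{g_k(y)}2.\tag{5}$$

Round the weights down to multiples of $1/(10K)$. Since $\mu(y)\le2K+g_k(y)\le5Kg_k(y)$, this changes the sum in (5) by at most $g_k(y)/2$. The rounded sum is thus on the same side of $k-\frac12$ as $\mu(y)$. Multiplying by $10K$ gives integer weights and the quota $T=10Kk-5K$. Capping nonnegative weights at $T$ changes no decision. The subset is therefore consistent.

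As for its size, $\varepsilon^{1+\gamma}=1/K$. Hence Lemma 4.1 and the Cauchy–Schwarz inequality give
$$\mathrm{avg}_k\,s_k\le C\varepsilon n,\qquad\mathrm{avg}_k|Z_k|\le C\varepsilon n,\qquad\mathrm{avg}_k\,\sigma_k\sqrt n\le C\varepsilon n.$$
Since $\varepsilon n\ge1$, it follows that $\mathrm{avg}_k\,m_k\le C\varepsilon n=Cn/K^\alpha$. □

By Markov's inequality, for every $\delta>0$, all but a fraction $\delta$ of the values $k\in I$ admit a subset of size at most $Cn/(\delta K^\alpha)$. A subset of size $t$ is described by $t$ objects and $O((t+1)\log K)$ bits. Point 3 of Theorem 3.4 shows that this is within a factor $O(\log K)$ of the best sample compression scheme.

## 5 Trade-off Between Size and Accuracy

The algorithms of [1] have a parameter $\eta$ that gives up some training labels in exchange for a smaller model. This section bounds what such an exchange can yield. A *disagreement* is an object of $D$ on which a classifier differs from $\mathrm{NNDD}_k$.

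*Theorem 5.1:* The following hold in both settings.

1. Let $n\ge K$ and $0<\varepsilon\le1$. Every data set of $n$ objects has, for each $k\in I$, a WDD rule with prototypes in $D$ and with weights and quota as in Theorem 4.3, such that the average number of disagreements is at most $\varepsilon n$ and the average size is at most $C(n/K)\varepsilon^{-\gamma}$.
2. Let $K\ge K_0$, $n\ge4K$ and $K^{-\alpha}\le\varepsilon\le\varepsilon_0$. There are data sets of $n$ points, all contained in a set of at most $3nK$ points, with the following property. If a class $\mathcal F$ contains, for each of them, a member with at most $\varepsilon n$ disagreements for some $k\in I$, then
$$\log_2|\mathcal F|\ge c\,\frac nK\,\varepsilon^{-\gamma}-\log_2K.$$

*Proof.* (Point 1) Apply Lemma 4.1 with the given $\varepsilon$. Form $U$ and $U_0$ as in Theorem 4.3, deleting the rows in $Z_k$. Apply Lemma 4.2 with $m=16(s_k+2)+\lceil(n/K)\varepsilon^{-\gamma}\rceil$, which has the required average, and round as before.

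An object satisfying (5) keeps its label. By the Euclidean norm bound of Lemma 4.2, the number of disagreements is at most
$$|Z_k|+4\|U(w-\mathbf 1)\|_2^2\le|Z_k|+CK\varepsilon^\gamma\sigma_k^2.$$
Its average is at most $C\varepsilon n$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the claim.

(Point 2) Use Lemma 3.3 with
$$m=\Big\lfloor\min\Big\{\Big(\frac{c_0K}{128}\Big)^{1-\alpha},\ \Big(\frac{c_0}{8192\,\varepsilon}\Big)^{\gamma}\Big\}\Big\rfloor.$$
For suitable $K_0$ and $\varepsilon_0$ it holds that $m\ge1$. Since $K^{1-\alpha}=K^{\alpha\gamma}\ge\varepsilon^{-\gamma}$, also $M\ge c(n/K)\varepsilon^{-\gamma}$. Moreover,
$$MR\ge\frac{G\Gamma}{16}\ge\frac{c_0\,n\,m^{-1/\gamma}}{1024}\ge8\varepsilon n.$$

Given $f\in\mathcal F$ and $k$, form a string of $M$ signs by taking, in each position, the majority label that $f$ assigns in the $R$ tuples. Break ties by a fixed rule. Suppose that $f$ has at most $\varepsilon n$ disagreements on $D_\xi$. Each position where the string differs from $\xi$ costs at least $R/2$ disagreements, so there are at most $M/4$ such positions.

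By (2), one pair $(f,k)$ serves at most $2^Me^{-M/8}$ strings $\xi$. Hence $K|\mathcal F|\ge e^{M/8}$. □

At $\varepsilon=K^{-\alpha}$, the size $(n/K)\varepsilon^{-\gamma}$ equals both $\varepsilon n$ and $n/K^\alpha$. The exponent of Theorem 2.3 thus marks the point where the remaining disagreements are about as numerous as the prototypes.

## 6 Discussion and Conclusions

This work has determined the worst-case limit of the approach of [1], in which the nearest neighbor domain description is replaced by a smaller classifier with the same training labels. For a fixed threshold and a typical $k\in(K,2K]$, the limit is of order $n/K^{d/(3d-2)}$ in fixed dimension $d\ge2$, and of order $n/K^{1/3}$ in general. The order is exact for weighted prototypes and holds up to a factor $O(\log K)$ for arbitrary compression schemes.

The experiments of [1] indicate that larger values of $k$ lead to smaller models. Proposition 2.4 shows that PDD carries no such guarantee, whereas Theorem 4.3 provides one for weights, on every data set and on average over $k$. Dimension has a limited effect, since the exponent decreases only from $1/2$ in the plane to $1/3$ in arbitrary metric spaces.

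The results have some limitations. Like the consistency theorem of [1], they concern the training labels. Outside the training set, PDD never accepts an object rejected by NNDD, and WDD need not share this property. The CWDD algorithm requires all the neighborhoods $B(y)$, as well as eigenvector and linear programming computations, and it has not been evaluated experimentally. The lower bounds are worst-case statements, so particular distributions may admit smaller models.

Two questions remain open. The first is whether the factor $\log K$ between weighted rules and arbitrary schemes can be removed. The second is the optimal size, over all classifiers, when $k$ is fixed and the average is taken over $\theta$.
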